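# A Lyapunov Criterion for Tracy–Widom Statistics at Every Soft Edge of the Gaussian Correlated Wishart Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a correlated Wishart matrix can split into bands, each with a largest and a smallest eigenvalue. For real, complex and quaternion Gaussian data we prove that the eigenvalues at any soft band edge converge to the Airy process, provided two explicit numbers $\kappa$ and $\tau$ attached to the edge tend to zero. The extreme eigenvalue of the band, whose index we identify, is then Tracy–Widom distributed in the limit. Nothing else is assumed about the empirical eigenvalues or the aspect ratio, so inner edges with a shrinking gap or band are included. Under a uniform negligibility condition, the criterion is also necessary for convergence to the Airy process: when it fails, a universal cusp process appears along a subsequence. The proofs rest on a comparison inequality at finite size and need no local law.

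---

Correlations among many signals, such as prices, climate records or antenna outputs, must often be estimated from rather short time series. The resulting noise is described by the correlated Wishart model. It consists of the matrices $WW^\dagger$, where $W$ is a $p\times n$ Gaussian matrix with independent centered columns of covariance $C$. The entries are real, complex or quaternion for $\beta=1,2,4$. As in Ref. [1], we call the eigenvalues $\Lambda_1,\dots,\Lambda_p$ of $C$ empirical.

The extreme eigenvalues of $WW^\dagger$ decide whether a principal component is significant and how safely the matrix can be inverted. Wirtz, Kieburg and Guhr [1] obtained the Tracy–Widom law for both when $p/n$ is fixed and $\Lambda_k=\bar\Lambda+O(p^{-\alpha})$ with $\alpha>2/3$. If the $\Lambda_k$ form clusters, the spectrum splits into bands and the same question arises at every band edge. The fluctuations there determine whether two clusters can be resolved. The critical situations are a gap that is about to close and a very narrow band. The usual regularity assumptions exclude both.

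We pursue three aims, all for Gaussian data. The first is an inequality which compares the local statistics of two correlated Wishart models through three power sums. The second is Theorem 1, the Tracy–Widom law at any soft edge that satisfies the Lyapunov-type condition (16). The third is Theorem 2 and its corollary, which describe what happens when this condition fails but the negligibility condition (17) holds.

The nonzero eigenvalues of $WW^\dagger$ are distributed as those of the $n\times n$ matrix

$$M=\sum_{k=1}^p\Lambda_k\,g_k^\dagger g_k. \tag{1}$$

The rows $g_k$ have independent standard Gaussian entries of mean square modulus one. We allow all $n,p$ and all real $\Lambda_k$, including negative ones. The eigenvalues of $M$ are $x_1\ge\dots\ge x_n$. Kramers pairs are counted once, also in traces and determinants. Averages are written $\langle\cdot\rangle$, and $\theta=\beta/2$. The bands are determined by

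$$z(q)=\frac nq+\sum_k\frac{\Lambda_k}{1-q\Lambda_k}. \tag{2}$$

A *soft edge* is a value $\mu=z(\xi)$ at a real point with $z'(\xi)=0\ne z''(\xi)$. It is a right edge if $z''(\xi)>0$ and a left edge otherwise [2,3].

For the moment, let $\xi$ be any real point that is not a pole, let $\mu=z(\xi)$, and let $\sigma\ne0$ be any real scale. Put

$$\tau=\frac1{\sigma\xi},\qquad d_k=\frac{\Lambda_k}{\sigma(1-\xi\Lambda_k)},\qquad \rho_k=d_k+\tau .$$

We call $d_k$ the *position* of row $k$. In these variables

$$X=\frac{M-\mu}{\sigma}=\sum_k\frac{\tau d_k}{\rho_k}\,g_k^\dagger g_k-n\tau-\sum_kd_k. \tag{3}$$

The relevant parameters are $\epsilon=\max(|\tau|,\max_k|d_k|)$ and

$$a=\frac{z'(\xi)}{\sigma^2}=\sum_kd_k^2-n\tau^2,\qquad b=\frac{z''(\xi)}{2\sigma^3}=\sum_kd_k^3+n\tau^3,\qquad \kappa=\sum_kd_k^2\rho_k^2. \tag{4}$$

We also allow a fixed number $r\ge0$ of *spikes*. These are further rows with empirical eigenvalues $1/(\xi+w_i/\sigma)$, where $w_1,\dots,w_r$ are fixed real numbers. They enter $X$ with coefficients $\tau/(1+\tau w_i)$, and they are left out of all sums and counts over $k$. The main case is $r=0$.

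To label the eigenvalues, set

$$j=\#\{k:\xi\Lambda_k>1\}=\#\{k:\tau\rho_k<0\},\qquad \ell=\begin{cases}j,&\tau>0,\\ n-j-r,&\tau<0.\end{cases} \tag{5}$$

For $i\in\mathbb Z$, let $\chi_i$ be the $(\ell+i)$th largest eigenvalue of $X$. We put $\chi_i=+\infty$ if $\ell+i<1$ and $\chi_i=-\infty$ if $\ell+i>n$. A *step function* is a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ near $-\infty$ and $1$ near $+\infty$. Our observables are built from

$$s(y)=\operatorname{tr}(y-X)^{-1}-\frac1\tau,\qquad N_\phi=\operatorname{tr}\phi(X)-\ell=\sum_{i\ge1}\phi(\chi_i)-\sum_{i\le0}\bigl(1-\phi(\chi_i)\bigr). \tag{6}$$

Two positions are *trivial*. A row at $d_k=0$ has no effect. As $d_k\to-\tau$, its coefficient in (3) diverges like $-\tau^2/\rho_k$. One eigenvalue escapes, to $-\infty$ if $\rho_k>0$ and to $+\infty$ if $\rho_k<0$. The others converge to the eigenvalues of the compression to the kernel of $g_k$. By (5), $\ell$ is larger by one when $\rho_k<0$, so $s$ and $N_\phi$ have the same limits from both sides. By invariance of the other rows, these limits are distributed as in the model with row $k$ deleted and $n$ lowered by one. This defines the model at $d_k=-\tau$.

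We may therefore insert a row at $0$, or insert a row at $-\tau$ while raising $n$ by one. Neither operation changes $a,b,\kappa$ or the joint law of the quantities (6).

Fix $\eta\ge1$, $K<\infty$ and finitely many step functions, and consider

$$\mathcal F=\bigl\langle G\bigl(s(\mathrm i\eta),N_{\phi_1},N_{\phi_2},\dots\bigr)\bigr\rangle .$$

We require that $G$ have finite $C^5$ norm and vanish unless its first argument $u$ satisfies

$$|u|\le K,\qquad -\eta\operatorname{Im}u\ge K_0. \tag{7}$$

Here $K_0$ is a large absolute constant, chosen in the next proof. In particular, $\mathcal F=0$ if fewer than $K_0$ dimensions remain after deleting the rows at $-\tau$. We also put $\mathcal F=0$ if none remain.

The average $\mathcal F$ is symmetric in the positions. In the next three statements, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\eta$, $K$, the step functions and the norm of $G$.

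**Lemma 1.** *As a function of any five positions in $[-2,2]$, with the others fixed, $\mathcal F$ is $C^5$ with norm $\lesssim1$. Moreover, $\partial\mathcal F/\partial d_k=0$ at $d_k=0$.*

*Proof.* Let $g$ be the $5\times n$ matrix of the five rows, $d$ the diagonal matrix of their positions, and $D$ the sum of these positions. Write $X=X_0+g^\dagger\tau d(d+\tau)^{-1}g-D$. Let $t_i$ be the eigenvalues of $X_0$, let $s_0$ be its function (6), and put $\omega_i=\eta^2/(\eta^2+t_i^2)$.

Interlacing gives $|s(y)-s_0(y+D)|\le5\pi/|\operatorname{Im}y|$. Shifting $t_i$ by $D$ changes $\omega_i$ by at most an absolute factor. By (7), the observable therefore vanishes on the whole cube $[-2,2]^5$ unless

$$|s_0(\mathrm i\eta)|\lesssim1,\qquad K_1\le\sum_i\omega_i\lesssim1, \tag{8}$$

where $K_1$ depends only on $K_0$ and tends to infinity with it. We condition on an $X_0$ that satisfies (8).

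For nonreal $y$, define

$$R(y)=g(y-X_0)^{-1}g^\dagger-\frac1\tau,\qquad Q=R(1-dR)^{-1}=(R^{-1}-d)^{-1},$$

$$Z=1+\|R(\mathrm i\eta)\|+\|(\operatorname{Im}R(\mathrm i\eta))^{-1}\| .$$

Quaternions are represented by complex $2\times2$ blocks, and a diagonal entry then means half the trace of its block.

We first bound the moments of $Z$. In the eigenbasis of $X_0$, the columns $v_i$ of $g$ are independent standard Gaussian vectors, and

$$R(\mathrm i\eta)=s_0(\mathrm i\eta)+\sum_i\frac{v_iv_i^\dagger-1}{\mathrm i\eta-t_i},\qquad -\eta\operatorname{Im}R(\mathrm i\eta)=\sum_i\omega_iv_iv_i^\dagger .$$

By (8) and Rosenthal's inequality, every fixed moment of $\|R(\mathrm i\eta)\|$ is $\lesssim1$.

The second matrix is a Gram matrix of five vectors. The reciprocal of a diagonal entry of its inverse is the squared distance of one vector from the span of the other four. Given those four, it has the law of $\sum\omega_i'\gamma_i$, where $0\le\omega_i'\le1$, $\sum\omega_i'\ge K_1-4$, and the $\gamma_i$ are independent Gamma variables of shape $\theta$ and mean one. Its Laplace transform is

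$$\prod_i(1+t\omega_i'/\theta)^{-\theta}\le(1+t/\theta)^{-\theta(K_1-4)} .$$

Hence its negative moments of order below $\theta(K_1-4)$ are bounded, and so are the corresponding moments of $Z$.

Next we bound derivatives by powers of $Z$. For $y$ in a bounded set,

$$\Bigl|\frac1{y-t_i}-\frac1{\mathrm i\eta-t_i}\Bigr|\lesssim\frac{\omega_i}{|\operatorname{Im}y|},\qquad \frac1{|y-t_i|^2}\gtrsim\omega_i .$$

Thus $|s_0(y)|$, $\|R(y)\|$ and $\|(\operatorname{Im}R(y))^{-1}\|$ are $\lesssim Z/|\operatorname{Im}y|$. Cauchy's estimate bounds the $y$-derivatives of $s_0$ and $R$. Since $d$ is real,

$$\|Q\|\le\|(\operatorname{Im}(R^{-1}))^{-1}\|\le\|R\|^2\,\|(\operatorname{Im}R)^{-1}\| .$$

If none of the five $\rho_k$ vanishes, then

$$\det(y-X)=\det(y+D-X_0)\,\det\bigl(1-dR(y+D)\bigr)\prod\frac\tau{\rho_k}.$$

Taking logarithmic derivatives gives

$$s(y)=\bigl[s_0-\operatorname{tr}\bigl((1+dQ)\,d\,R'\bigr)\bigr](y+D), \tag{9}$$

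$$-\operatorname{tr}\Bigl((y-X)^{-1}\frac{\partial X}{\partial d_k}\Bigr)=s(y)-Q_{kk}(y+D)+\frac1\tau-\frac1{\rho_k}.$$

Let $\varphi$ be a compactly supported almost analytic extension of $\phi'$, with $\bar\partial\varphi$ vanishing to sufficiently high order on the real axis. Since $\int\bar\partial\varphi=0$, constants drop out of the Helffer–Sjöstrand formula, and

$$\frac{\partial N_\phi}{\partial d_k}=\frac1\pi\int\bar\partial\varphi(y)\,\bigl[s(y)-Q_{kk}(y+D)\bigr]\,\mathrm d^2y. \tag{10}$$

The right sides of (9) and (10) are smooth on the whole cube, and $N_\phi$ has no jump at $\rho_k=0$. So $s$ and $N_\phi$ are smooth on the cube.

All position derivatives of (9) and of the bracket in (10) are polynomials in $d$, $Q$, $R$, $s_0$ and the $y$-derivatives of $R$ and $s_0$. The derivatives of the observable up to order five are therefore $\lesssim Z^{m_0}$, with an absolute exponent $m_0$. Choose $K_0$ so that $\theta(K_1-4)>m_0$, and differentiate under the average.

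Finally, at $d_k=0$ the matrix $\partial X/\partial d_k=g_k^\dagger g_k-1$ has mean zero and is independent of $X$. This gives the last assertion. ∎

Symmetry now produces the cancellations we need. Expanding smooth symmetric functions in power sums goes back to Götze [4]. Deforming the empirical eigenvalues is the strategy of Lee and Schnelli [5] and of Fan and Johnstone [3], who control the deformation by a local law. Here the cutoff (7) plays that role. Set

$$\psi(d)=\frac{d^3}3+\frac{\tau d^2}2,\qquad c=\sum_k\psi(d_k)-n\psi(-\tau)=\frac b3+\frac{\tau a}2,$$

so that $\psi'(d_k)=d_k\rho_k$. We write $\Delta$ for the difference between two models and $\operatorname{TV}$ for total variation along a path.

**Lemma 2.** *Let $0<|\tau|\le1$. Along any absolutely continuous path of positions in $[-2,2]$,*

$$|\Delta\mathcal F|\lesssim|\Delta a|+\operatorname{TV}(c)+\operatorname{TV}(\kappa)+\sum_k\int d_k^2\rho_k^2\,|\dot d_k|\,\mathrm dt. \tag{11}$$

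*Proof.* By Lemma 1, each $\partial_k\mathcal F$ is Lipschitz in each position, so $\mathcal F$ is jointly $C^1$. For a function $f$ of five positions, let

$$\delta_{il}f=\frac{f-f\circ(il)}{d_i-d_l},$$

where $(il)$ exchanges two arguments. This is an average of $(\partial_i-\partial_l)f$ over a segment, so $\delta_{il}$ is bounded from $C^m$ to $C^{m-1}$. By symmetry of $\mathcal F$, the functions

$$\partial_1\mathcal F,\quad\delta_{12}\partial_1\mathcal F,\quad\dots,\quad\delta_{45}\delta_{34}\delta_{23}\delta_{12}\partial_1\mathcal F$$

are the successive divided differences of the data $(d_i,\partial_i\mathcal F)$. By Lemma 1 they are continuous and $\lesssim1$.

Insert four trivial rows at $0,-\tau,0,-\tau$, and take row $k$ as the fifth. Newton's interpolation formula, which extends to coinciding positions by continuity, gives

$$\partial_k\mathcal F=f_0+f_1d_k+f_2d_k\rho_k+f_3d_k^2\rho_k+O(d_k^2\rho_k^2).$$

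The coefficients $f_i$ are $O(1)$ and do not depend on $k$. By Lemma 1, $f_0=0$. Since $d^2\rho=\frac14\partial_d(d^2\rho^2)-\frac\tau2d\rho$, we obtain

$$\dot{\mathcal F}=\frac{f_1}2\dot a+\Bigl(f_2-\frac{\tau f_3}2\Bigr)\dot c+\frac{f_3}4\dot\kappa+O\Bigl(\sum_kd_k^2\rho_k^2|\dot d_k|\Bigr).$$

This proves (11) with $\operatorname{TV}(a)$ in place of $|\Delta a|$.

To improve it, parametrize the path by $t\in[0,1]$ and insert $m$ trivial rows at $-\tau$. Move them to the common position $e(t)$ near $-\tau$ defined by

$$m\bigl(e(t)^2-\tau^2\bigr)=(1-t)a(0)+ta(1)-a(t).$$

They are trivial at both ends, and they make the new $a$ affine in $t$. For fixed $\tau$ and a fixed path, both $|e+\tau|$ and $\operatorname{TV}(e)$ are at most a constant times $1/m$. The integrands of the other three terms in (11) contain a factor $\rho$, so the contribution of the new rows to them vanishes as $m\to\infty$. ∎

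**Proposition.** *Consider two models with the same $\tau$ and the same spikes, but with arbitrary dimensions. Let $\kappa,\kappa'$ be their parameters (4), and suppose that $|\tau|$ and the moduli of all positions are at most $\epsilon\le1$. Then*

$$|\Delta\mathcal F|\lesssim E:=|\Delta a|+|\Delta b|+|\Delta\kappa|+\epsilon(\epsilon+\kappa+\kappa'). \tag{12}$$

*Proof.* Let $\hat d$ be a point of $\{0,-\tau\}$ nearest to $d$. Between $d$ and $\hat d$, both $\psi$ and $|d\rho|$ are monotone. Hence

$$|\tau|\,|\psi(d)-\psi(\hat d)|\le|\tau|\,|d\rho|\min(|d|,|\rho|)\le2d^2\rho^2. \tag{13}$$

Put $n_0=n-\#\{k:\hat d_k=-\tau\}$, and define $n_0'$ likewise for the second model. After trivial rows have been inserted, three lists of moves turn the first model into the second:

1. Each old row moves from $d_k$ to $\hat d_k$.
2. Each new row moves from $\hat d_k'$ to $d_k'$.
3. A further $|n_0-n_0'|$ rows move between $0$ and $-\tau$, in the direction that produces the dimension $n'$.

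We have $c=\sum_k[\psi(d_k)-\psi(\hat d_k)]-n_0\tau^3/6$. With (13), this gives

$$\tau^4|n_0-n_0'|\le12(\kappa+\kappa')+6|\Delta c| .$$

So the variations of $d^2\rho^2$ over all moves add up to $O(\kappa+\kappa'+|\Delta c|)$. Each move has length at most $\epsilon$, and the last term of (11) is therefore $O(E)$.

We now fix the order of the moves. Sort each of the first two lists by $d_k$ or $d_k'$. Deal each of the three lists cyclically into $J=\lceil1/\epsilon\rceil$ batches. For any function $f$ of the position, the sums of $f$ over two batches of one list differ by at most $\sup|f|$ plus the variation of $f$ on $[-\epsilon,\epsilon]$. We apply this to $\psi(d)-\psi(\hat d)$ and to $d^2\rho^2$. It shows that each batch

- changes $c$ by $\Delta c/J+O(\epsilon^3)$,
- changes $\kappa$ by $\Delta\kappa/J+O(\epsilon^4)$,
- has variations of $d^2\rho^2$ adding up to $O\bigl((\kappa+\kappa'+|\Delta c|)/J+\epsilon^4\bigr)$.

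Execute the batches one after another. Within a batch, move all rows simultaneously so that each $\psi(d_k(t))$ is affine in $t$. These motions are monotone, continuous, and smooth except at their endpoints, hence absolutely continuous. Then $\operatorname{TV}(c)\lesssim E$, and $\kappa(t)$ stays within a distance $E_1\lesssim E$ of its initial value $\kappa$. We take $E_1>0$.

It remains to reduce $\operatorname{TV}(\kappa)$. Insert $m$ pairs of rows at the positions $e$ and $-\tau-e$, where $e$ starts at $0$ and $e\tau\ge0$. They leave $c$ unchanged, because $\psi'(e)=\psi'(-\tau-e)$. They add $2me^2(e+\tau)^2$ to $\kappa$.

Before the batches, use these pairs to raise the total to $\kappa+2E_1$. During the batches, adjust $e$ to keep the total at this value. Afterwards return $e$ to $0$. Now $\operatorname{TV}(\kappa)\le5E_1$. The pairs contribute to the last term of (11) at most $\max|e|$ times the variation of $2me^2(e+\tau)^2$. That variation does not depend on $m$, while $\max|e|\to0$ as $m\to\infty$. Lemma 2 gives (12). ∎

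We turn to the limit laws. Let $H$ be an $N\times N$ Gaussian orthogonal, unitary or symplectic matrix with density proportional to $\exp(-\theta\operatorname{tr}H^2/2)$. Let $U$ be diagonal, with first $r$ entries $1-N^{-1/3}(w_i+o(1))$ and all others zero. Then any fixed number of the largest eigenvalues of

$$N^{1/6}\bigl(H+\sqrt N\,U-2\sqrt N\bigr) \tag{14}$$

converge jointly in law as $N\to\infty$. For $r=0$ the limit is the process $\mathrm{Airy}_\beta$ [6]. Its top point has the Tracy–Widom law $F_\beta$ [7], up to a conventional scale factor for $\beta=4$. For $r\ge1$ the convergence is due to Bloemendal and Virág [8], and we call the limit $\mathrm{Airy}_{\beta,w}$. Convergence of sequences of eigenvalues will always mean convergence of finite-dimensional distributions.

In the uncorrelated model, the Airy limit is known at the upper edge [6,9] and, whenever $p\to\infty$ and $n-p\to\infty$, at the lower edge. The last missing regime was settled by Li, Valkó and Xu [10]. For $p/n=\gamma^2<1$, our parameters reduce to the familiar

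$$\xi=\frac1{1\pm\gamma},\qquad\mu=n(1\pm\gamma)^2,\qquad\frac{z''(\xi)}2=\pm\frac{n(1\pm\gamma)^4}{\gamma}. \tag{15}$$

In the complex correlated model, the largest eigenvalue was treated in Refs. [11,12], and all regular edges by Hachem, Hardy and Najim [13]. In the real model, the regular upper edge was treated in Refs. [5,14]. The closest predecessors of Theorem 1 are the results of Fan and Johnstone [3] and of Ma, Fan and Misiakiewicz [15]. Both cover every regular edge in the real case. The latter obtains the full Airy process for a wide class of non-Gaussian data, using the loop equations of Bourgade and Huang [16].

These regular-edge theorems assume $p\asymp n$ and bounded $\Lambda_k$. They also require that $\xi$ stay a fixed distance from every $1/\Lambda_k$ and that the edge of $M/n$ stay a fixed distance from all other edges. For gaps of fixed width, the index $j$ is that of the exact separation theorem of Bai and Silverstein [17]. At a closing gap, the Pearcey kernel [18] is known for complex Wishart matrices [19], and cusp universality is known for real Wigner-type matrices [20].

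For Gaussian data, all the regularity assumptions can be replaced by a single condition.

**Theorem 1.** *Let $\beta\in\{1,2,4\}$. Consider any sequence of models (1) and of soft edges $\mu=z(\xi)$, and let $\sigma$ be the real cube root of $z''(\xi)/2$. Suppose that*

$$\tau=\frac1{\sigma\xi}\to0,\qquad\kappa=\frac1{\sigma^4\xi^2}\sum_k\frac{\Lambda_k^2}{(1-\xi\Lambda_k)^4}\to0. \tag{16}$$

*Then $\chi_0\to+\infty$ in probability, and $(\chi_1,\chi_2,\dots)$ converges to $\mathrm{Airy}_\beta$. If $r\ge1$ spikes are added, the same holds with limit $\mathrm{Airy}_{\beta,w}$.*

For $r=0$ and $\xi>0$, the variable with limit law $F_\beta$ is thus $(x_{j+1}-\mu)/\sigma$ at a right edge and $(x_j-\mu)/\sigma$ at a left edge. A regular edge has $\kappa,\tau=O(n^{-1/3})$, whereas (16) permits arbitrarily slow decay.

**Theorem 2.** *Let $\beta\in\{1,2,4\}$ and $r=0$. Consider any sequence of models, points $\xi$ and scales $\sigma$ such that $\epsilon\to0$ and $(a,b,\kappa)$ has a finite limit $(a_*,b_*,\kappa_*)$ with $\kappa_*>0$. Then $(\chi_i)_{i\in\mathbb Z}$ converges to a sequence of finite random variables whose law depends only on $\beta,a_*,b_*,\kappa_*$. The number of its points in $[0,L]$, and likewise in $[-L,0]$, is asymptotic in probability to*

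$$\frac{3\sqrt3}{8\pi}\,\kappa_*^{-1/3}L^{4/3}\qquad(L\to\infty).$$

We call this limit the cusp process. The point $\xi$ need not be critical, so the theorem also covers a gap that has just closed.

**Corollary.** *Consider a sequence of soft edges, with $\sigma$ as in Theorem 1 and $r=0$, that satisfies the negligibility condition*

$$\frac{\epsilon}{1+\kappa^{1/4}}\to0. \tag{17}$$

*Then $(\chi_1,\chi_2,\dots)$ converges to $\mathrm{Airy}_\beta$ after some deterministic centering and positive rescaling if and only if $\kappa\to0$.*

For the proofs we compare with a reference model that has the same $\tau$ and the same spikes. Let $h$ be a large integer. Place $P_+$ rows at $1/h$ and $P_-$ rows at $-1/h$, where

- for Theorem 1, $P_+=h^3$ and $P_-=0$, and we set $(a_*,b_*,\kappa_*)=(0,1,0)$;
- for Theorem 2, $P_\pm=\lfloor(\kappa_*h^4\pm b_*h^3)/2\rfloor$.

Put

$$P=P_++P_-,\qquad T=\frac P{h^2}-a_*,\qquad D=\frac{P_+-P_-}h,\qquad n'=\Bigl\lfloor\frac T{\tau^2}\Bigr\rfloor,$$

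and use $n'$ as the dimension. As $\tau\to0$, the parameters (4) of this model tend to $(a_*,b_*,\kappa_*)+O(1/h)$.

Let $B$ be diagonal with the entries $w_1,\dots,w_r$, followed by $P_+$ entries $h$ and $P_-$ entries $-h$. Let $g$ collect all the rows. The reference matrix $X$ has the eigenvalue $-n'\tau-D$ with multiplicity $n'-P-r$. Its other eigenvalues are those of

$$\tau(1+\tau B)^{-1/2}gg^\dagger(1+\tau B)^{-1/2}-n'\tau-D .$$

By the central limit theorem, $(gg^\dagger-n')/\sqrt{n'}$ converges in law to $H$ of size $P+r$. Since $H$ and $-H$ have the same law, the displayed matrix converges in law, for either sign of $\tau$, to

$$Y=\sqrt T\,H-TB-D .$$

Taking the multiple eigenvalue and (5) into account, the quantities (6) converge jointly to

$$s_h(y)=\operatorname{tr}(y-Y)^{-1}-\frac{y+D}T,\qquad N^h_\phi=\operatorname{tr}\phi(Y)-P_-. \tag{18}$$

For $\beta=2$ and $b_*=0$, this is the external source model of Ref. [18], which leads to the Pearcey kernel.

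To remove the cutoff (7), we need one estimate for $Y$. We obtain it by testing a loop equation against its own conjugate, as in Ref. [21]. Set $(\nu,\lambda)=(2,1)$ for Theorem 1 and $(\nu,\lambda)=(3,\kappa_*)$ for Theorem 2.

**Lemma 3.** *For each $\zeta$ with $\operatorname{Im}\zeta>0$ there is a constant $A$ such that, for all $\eta\ge1$,*

$$\limsup_{h\to\infty}\bigl\langle|\lambda s_h(\eta\zeta)^\nu-\eta\zeta|^2\bigr\rangle\le A\,\eta^{2-1/\nu}. \tag{19}$$

*Proof.* Write $y=\eta\zeta$, $s=s_h(y)$ and $V=|s|+\eta^{1/\nu}$. In this proof, constants are independent of $\eta$ and $h$, provided $h$ is large enough depending on $\eta$. Deleting the first $r$ rows and columns of $Y$ changes $s$ by $O(1)$, by interlacing. It therefore suffices to prove (19), together with $\langle V^{2\nu}\rangle=O(\eta^2)$, for $r=0$.

Let $\Phi(Y)$ be a smooth matrix function with bounded value and derivative, equivariant under conjugation. Suppose it acts by the scalar $\Phi_i$ on the eigenvector of $Y$ with eigenvalue $t_i$. Gaussian integration by parts in $\sqrt T H=Y+D+TB$ gives

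$$B\langle\Phi\rangle=\langle\mathcal D\Phi\rangle,\qquad(\mathcal D\Phi)_i=\frac1\theta\frac{\partial\Phi_i}{\partial t_i}+\sum_{l\ne i}\frac{\Phi_i-\Phi_l}{t_i-t_l}-\frac{t_i+D}T\Phi_i. \tag{20}$$

Indeed, in the eigenbasis of $Y$, the diagonal directions give the first term. The $\beta$ off-diagonal directions of each pair $(i,l)$ give the second.

Let $\Gamma_x=(x-Y)^{-1}$, and let $F$ be a polynomial in $s$ and $\bar s$. Direct calculation gives

$$\mathcal D(F\Gamma_x)=F\Bigl(s_h(x)\Gamma_x+\frac1T\Bigr)+\mathcal R_F(x), \tag{21}$$

$$\mathcal R_F(x)=\Bigl(\frac1\theta-1\Bigr)F\Gamma_x^2+\frac1\theta\Gamma_x\bigl(F_s\Gamma_y^2+F_{\bar s}\Gamma_{\bar y}^2\bigr),$$

where subscripts on $F$ denote derivatives. We shall use

$$\|\Gamma_y\|\le\frac1{\operatorname{Im}y},\qquad\operatorname{tr}\Gamma_y\Gamma_{\bar y}+\frac1T=\frac{|\operatorname{Im}s|}{\operatorname{Im}y}. \tag{22}$$

From now on, $F$ is the complex conjugate of $\lambda s^\nu-y$.

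For $\nu=2$ we have $B=h$, $T=h$ and $D=h^2$. Hence

$$0=\langle\operatorname{tr}(\mathcal D-h)(F\Gamma_y)\rangle=\bigl\langle F(s^2-y+sy/h)+\operatorname{tr}\mathcal R_F(y)\bigr\rangle .$$

By (22), this gives $\langle|F|^2\rangle=O(\langle V^3\rangle)$.

For $\nu=3$ we have $B^2=h^2$ and $\operatorname{tr}B=h^2D$. Apply (20) twice, and use it also for $\Phi=F/T$. This yields

$$0=\langle\operatorname{tr}(\mathcal D^2-h^2)(F\Gamma_y)\rangle=\bigl\langle F\,\Pi+\operatorname{tr}\mathcal R_{Fs}(y)+\operatorname{tr}\mathcal D\mathcal R_F(y)\bigr\rangle,$$

$$\Pi=s^3+\frac{y+D}Ts^2+\frac{h^2}T(a_*s-y).$$

Since $h^2/T\to1/\lambda$ and $D/T\to b_*/\lambda$, we have $\lambda\Pi=\bar F+O(V^2)$. By (22), $\operatorname{tr}\mathcal R_{Fs}(y)=O(V^5)$.

The matrix $\mathcal R_F(y)$ is a linear combination of two divided differences in $x$: that of $F\Gamma_x$ at $(y,y)$ and that of $F_{\bar s}\Gamma_x$ at $(y,\bar y,\bar y)$. In the trace of (21), the large term proportional to $P/T$ does not depend on $x$ and drops out of these differences. By (22), the other terms are $O(V^5)$ on the discs of radius $\operatorname{Im}y/2$ around $y$ and $\bar y$. Cauchy's estimate gives $\operatorname{tr}\mathcal D\mathcal R_F(y)=O(V^5)$.

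In both cases, therefore, $\langle|F|^2\rangle=O(\langle V^{2\nu-1}\rangle)$. The variable $V$ is bounded for fixed $h$, and $V^{2\nu}=O(|F|^2+\eta^2)$. Hölder's inequality now gives $\langle V^{2\nu}\rangle=O(\eta^2)$, and then (19). ∎

*Proof of Theorems 1 and 2.* The equation $\lambda u^\nu=\zeta$ has exactly one root $u(\zeta)$ in the closed lower half-plane, and that root is not real. Since $\operatorname{Im}s_h(\eta\zeta)<0$, Lemma 3 shows that

$$\eta^{-1/\nu}s_h(\eta\zeta)\to u(\zeta) \tag{23}$$

in probability, as first $h\to\infty$ and then $\eta\to\infty$. Given $\delta>0$, we can thus choose $\eta$, $K$ and a smooth function $0\le\Theta\le1$, supported in the set (7), such that

$$\liminf_{h\to\infty}\langle\Theta(s_h(\mathrm i\eta))\rangle\ge1-\delta .$$

Let $\mathbf N$ be a finite vector of statistics $N_\phi$ of the given model, and let $\mathbf N^h$ be its counterpart from (18). Apply (12) with $G=\Theta$ and with $G=\Theta f$, where $\|f\|_{C^5}\le1$. In both theorems $\epsilon\to0$ for the given model, since (16) forces $\max|d_k|\to0$. So the upper limit of the error in (12) is $O(1/h)$.

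The choice $G=\Theta$ shows that the cutoff loses at most $\delta$ in the limit for the given model as well. The choice $G=\Theta f$ then compares the averages of $f$ up to $2\delta$. As $\delta$ is arbitrary,

$$\lim_{h\to\infty}\ \limsup\ \sup_{\|f\|_{C^5}\le1}\bigl|\langle f(\mathbf N)\rangle-\langle f(\mathbf N^h)\rangle\bigr|=0,$$

where the $\limsup$ is along the given sequence. Each $\mathbf N^h$ is bounded, so wide bump functions $f$ show that the laws of $\mathbf N$ are tight. It follows that $\mathbf N$ and $\mathbf N^h$ converge in law to a common limit.

Let $\chi_i^h$ be the $(P_-+i)$th largest eigenvalue of $Y$, with the same conventions as before. The sequences $(\chi_i)$ and $(\chi^h_i)$ lie in the compact space $[-\infty,\infty]^{\mathbb Z}$. Tightness of all $N_\phi$ implies that, in any subsequential limit, $\chi_i\to\mp\infty$ as $i\to\pm\infty$ almost surely. At such sequences, the sums in (6) are continuous, and countably many of them determine the sequence. Hence $(\chi_i)$ and $(\chi_i^h)$ converge in law to the same limit.

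In Theorem 1, we have $\chi_0^h=+\infty$ and

$$Y=h^{1/2}\bigl(H+h^{3/2}U-2h^{3/2}\bigr),\qquad U=\operatorname{diag}(1-w_i/h)\oplus0 .$$

This is (14) with $N=h^3+r$, up to negligible changes of the constants. Theorem 1 follows.

In Theorem 2, the law of $Y$ depends only on $h,\beta,a_*,b_*,\kappa_*$, which proves universality of the limit. The left side of (23) is, up to sign, a Nevanlinna function of $\zeta$ with measure $\eta^{-1-1/\nu}\sum_i\delta_{\chi_i^h/\eta}$. Pointwise convergence of Nevanlinna functions implies vague convergence of their measures. For the limit sequence we therefore obtain

$$\eta^{-1-1/\nu}\sum_i\delta_{\chi_i/\eta}\to\frac1\pi|\operatorname{Im}u(x+\mathrm i0)|\,\mathrm dx \tag{24}$$

vaguely in probability as $\eta\to\infty$. For $\nu=3$ the density is $\frac{\sqrt3}{2\pi}|x/\kappa_*|^{1/3}$, which gives the stated counts. In particular, there are almost surely infinitely many finite points of each sign, so every $\chi_i$ is finite. ∎

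*Proof of the Corollary.* If $\kappa\to0$, then (17) gives $\tau\to0$, and Theorem 1 applies.

Otherwise, pass to a subsequence on which $\kappa$ converges in $(0,\infty]$, and replace $\sigma$ by $\sigma\kappa^{1/4}$. The parameters (4) become $(0,\kappa^{-3/4},1)$, and the new $\epsilon$ tends to zero by (17). So Theorem 2 applies.

Suppose that an affine image of $(\chi_i)_{i\ge1}$ converged to $\mathrm{Airy}_\beta$. Both limits consist of finite points tending to $-\infty$. Considering $\chi_1-\chi_i$ for a large $i$ shows that the scale factors stay bounded above and below. Considering $\chi_1$ then shows that the shifts stay bounded. The points with $i\ge1$ of the cusp process would thus be distributed as an affine image of $\mathrm{Airy}_\beta$. By (24), the former has at most of order $L^{4/3}$ points in $[-L,0]$, while the latter has of order $L^{3/2}$. This is a contradiction. ∎

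Three examples show how the criterion is used. First, take the outer edges, with all $\Lambda_k>0$ and $p<n$. There all $d_k$ and $\rho_k$ are positive and $\sum d_k^2\rho_k=b+\tau a=1$, so $\kappa\le\max\rho_k$.

At the upper edge, $b=1$ gives $\tau\le n^{-1/3}$. If the largest $\Lambda_k$ has multiplicity $m$, it also gives $\kappa\le m^{-1/3}+n^{-1/3}$. At the lower edge, put $y_k=1-1/(\xi\Lambda_k)\in(0,1)$. Then $n=\sum y_k^{-2}$ and

$$|\tau|^{-3}=\sum_k\frac{1-y_k}{y_k^3}\ge\frac{n-p}2 .$$

If the smallest $\Lambda_k$ has multiplicity $m$, then $\rho_k<d_k$ gives $\kappa\le m^{-1/3}$. The smallest eigenvalue of $WW^\dagger$ is thus asymptotically Tracy–Widom whenever $m\to\infty$ and $n-p\to\infty$, whatever the rest of $C$.

In the setting of Ref. [1], with $p/n$ fixed below one, condition (16) holds at both edges for every $\alpha>0$. The centering $\mu$ differs from $\bar\Lambda$ times the value in (15) by $O(n^{1-\alpha})$. The restriction $\alpha>2/3$ is therefore needed only to keep the uncorrelated centering.

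Second, take a narrow band. Let $p/n\to\gamma^2\in(0,\infty)$, let $m$ empirical eigenvalues equal a fixed $L>1+\gamma$, and let the others equal one, with $1\ll m\ll n$. Then $z$ has two critical points with $|\xi-1/L|\asymp\sqrt{m/n}$. At both, $|\sigma|\asymp n^{1/2}m^{-1/6}$ and $\kappa\asymp m^{-1/3}$. So $x_1$ and the inner eigenvalue $x_m$ both have Tracy–Widom fluctuations, however slowly $m$ grows.

Third, take a closing gap. Suppose that $p/n$, $|\xi|$, all $|\Lambda_k|$ and all $|1-\xi\Lambda_k|$ stay between two positive constants, while $\delta=|z''(\xi)|/n\to0$. Then $\kappa\asymp n^{-1/3}\delta^{-4/3}$ and $\epsilon/\kappa^{1/4}\asymp n^{-1/4}$, so (17) holds. Moreover, $z'''(\xi)=6\sigma^4(\kappa-2\tau)\asymp n$. The neighboring critical point therefore lies at a distance of order $\delta$, and the adjacent gap of $M/n$ has width of order $\delta^3$. By the Corollary, the Airy process appears exactly when this width is much larger than $n^{-3/4}$.

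To summarize, smoothness and symmetry in the empirical eigenvalues reduce the local statistics of the Gaussian correlated Wishart model to three power sums, as long as $\epsilon$ is small. For all three symmetry classes this gives the Tracy–Widom law, with the index of the eigenvalue, at every soft edge that satisfies (16). It also gives a universal cusp process under the hypotheses of Theorem 2. Necessity of the criterion is proved only under (17), and it concerns the Airy process rather than its top point alone. The argument uses the invariance of the Gaussian rows, so it does not contain the non-Gaussian results of Refs. [3,5,14,15].
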